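# Synthesizing Event Models from Epistemic Temporal Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic protocol synthesis takes a propositional event model as input and prunes the structure obtained by iterating it. We ask whether the event model can be the output. The designer may forbid events and send private signals, and must preserve the initial epistemic model up to bisimulation. We consider goals in CTL\* with knowledge but without common knowledge, accessibility relations that are equivalences, and systems that never block. We prove that if some synchronous perfect-recall system with finitely many histories of each length solves the problem, then so does a finite propositional event model. For goals of alternation depth at most $k$ and at least two agents, the problem is $(k+2)$-EXPTIME-complete. For one agent it is 3-EXPTIME-complete. The same bounds hold for satisfiability over DEL-generated systems, whether or not events are propositional. If initial worlds may not be duplicated, synthesis is undecidable for two agents.

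## 1 Introduction

In Dynamic Epistemic Logic (DEL), an event model says which events can occur and what each agent notices when they do. Epistemic planning asks whether some sequence of these events leads to a given state of knowledge. It is undecidable [4], even with preconditions of modal depth one and no postconditions [1], but it is decidable for propositional events [23]. Aucher, Maubert and Pinchinat [2] explained the latter fact by showing that iterating a propositional event model produces a regular structure. They used this to synthesize *protocols*, which are subtrees of that structure satisfying a formula of $\mathrm{CTL}^*\mathrm K$ (see also [8]). In this line of work the event model is given, and with it everything the agents observe.

We ask whether the event model can itself be synthesized from a temporal goal, so that the designer also decides who is told what. Hales [12] solved such a problem for a single update and a static goal. For an event model that runs forever, one must first know whether finitely many events and finite memory are enough. We prove that they are: every goal met by a synchronous perfect-recall system with finitely many histories of each length is met by one of the regular structures of [2]. This is a converse, at the level of the logic, to their representation result. It yields a synthesis procedure, which we show to be optimal at every alternation depth. It also shows that epistemic preconditions, which make planning undecidable, make no further goal satisfiable. Throughout, relations are equivalences, systems never block, and goals do not use common knowledge.

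## 2 DEL models

We fix a finite nonempty set $Ag$ of agents. Epistemic formulas are built from $\top$ and atomic propositions with Boolean connectives and operators $K_a$ for $a\in Ag$. We write $\hat K_a$ for $\neg K_a\neg$.

**Definition 1.** An *epistemic model* $\mathcal M$ consists of a finite set of worlds, an equivalence $\sim_a$ on worlds for each agent, and a valuation at each world. An *event model* $\mathcal E$ consists of a finite set of events, an equivalence $\sim_a$ on events for each agent, and epistemic formulas $\mathrm{pre}(e)$ and $\mathrm{post}(e)(p)$ for each event $e$ and proposition $p$. It is *propositional* if these formulas contain no $K_a$.

**Definition 2.** The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(v,e)$ with $\mathcal M,v\models\mathrm{pre}(e)$. They are related componentwise, and $p$ holds at $(v,e)$ iff $\mathcal M,v\models\mathrm{post}(e)(p)$. The forest $\mathcal{ME}^*$ is the disjoint union of $\mathcal M$, $\mathcal M\otimes\mathcal E$, $(\mathcal M\otimes\mathcal E)\otimes\mathcal E$, and so on. Its elements are written as words $ve_1\dots e_i$, ordered by prefix.

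A *plant* is a triple $(\mathcal M,w,\mathcal E)$ over a finite set $AP_0$ of propositions, where $w$ is a world of $\mathcal M$ and $\mathcal E$ is propositional. The *trivial plant* has no propositions, one world, and one event with precondition $\top$.

We let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

## 3 Systems and $\mathrm{CTL}^*\mathrm K$

**Definition 3.** A *system* is a forest whose nodes, called *histories*, carry valuations, together with an equivalence $\sim_a$ for each agent. Writing $h^-$ for the parent of $h$, we require that:

- each level is finite and each history has a child;
- related histories are on the same level;
- if $h\sim_a g$ and these are not roots, then $h^-\sim_a g^-$.

We write $[h]_a$ for the $\sim_a$-class of $h$. A *component* is a connected component for the union of the $\sim_a$. For any event model, propositional or not, $\mathcal{ME}^*$ is a system as soon as each history has a child.

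The formulas of $\mathrm{CTL}^*\mathrm K$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid A\psi\mid K_a\varphi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid X\psi\mid\psi\,U\,\psi,$$
with the usual abbreviations $E,F,G$. At a history $h$, the quantifier $A$ ranges over all infinite paths from $h$, and $K_a$ ranges over $[h]_a$.

We define numbers $d_a(\varphi)$ as follows. They are $0$ on atoms, and every connective other than a knowledge operator takes the maximum over its arguments. Finally, $d_b(K_a\varphi)=0$ for $b\ne a$, and
$$d_a(K_a\varphi)=\max\big(\{1,d_a(\varphi)\}\cup\{1+d_b(\varphi):b\ne a\}\big).$$
The *alternation depth* of $\varphi$ is $\max_a d_a(\varphi)$. With one agent it is at most $1$.

**Definition 4.** An *implementation* of a plant $(\mathcal M,w,\mathcal E)$ is a system, possibly with more propositions, together with a root $r$ and a map $m$ from its histories to $\mathcal{ME}^*$ such that:

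- **(I1)** $m(r)=w$, and $m$ preserves levels, parents, each relation $\sim_a$, and the truth values of $AP_0$;
- **(I2)** if $h$ is a root and $m(h)\sim_a v$, then $m(g)=v$ for some $g\sim_a h$.

It *satisfies* $\varphi$ if $\varphi$ holds at $r$.

By (I1), an implementation does only what the plant allows, and its agents observe at least what the plant shows them. By (I2), its initial model is bisimilar to $(\mathcal M,w)$ over $AP_0$. Knowledge is evaluated in the implementation itself, whereas in [2] it is evaluated in the unpruned forest. Every system with a chosen root implements the trivial plant.

Call the last letter of $m(h)$ the *tag* of $h$. Giving a map that satisfies (I1) amounts to giving tags that satisfy the following *local conditions*:

- each root is tagged by a world with the same $AP_0$-valuation, and $r$ is tagged by $w$;
- each other history $h$ is tagged by an event that is enabled by the valuation of $h^-$ and produces the $AP_0$-valuation of $h$;
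- $\sim_a$-related histories have $\sim_a$-related tags.

## 4 Systems with bounded components

This section proves the structural result on which synthesis rests.

**Proposition 1.** *For each $k$ there is a constant $c$, computable from $k$ and $|Ag|$, with the following property. Let a plant and a formula $\varphi$ of alternation depth at most $k$ have total size $n$. If some implementation satisfies $\varphi$, then so does one whose components have at most $\exp_{k+1}(cn)$ elements.*

We shall keep one history of each "colour" in every class, recursively. This follows the $k$-trees of van der Meyden [16] and their use in [13]. The difficulty is that redirecting parents to the retained histories creates new infinite paths, and all of them must honour the formulas $A\psi$. We deal with this by determinizing at each level of the recursion and retaining the history that is worst for the resulting parity condition.

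A sequence of objects carrying priorities is *accepting* if the least priority that occurs infinitely often is even. We use the following result [19]: a nondeterministic Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states. The same bound then holds for the complement language.

For the rest of the section, fix an implementation $(\mathcal S,r,m)$ that satisfies $\varphi$.

### Representatives

**Lemma 1.** *Give the histories priorities from a finite set, so that every path is accepting. There is a total preorder $\sqsubseteq$ on histories such that every sequence $g_0,g_1,\dots$ with $g_{i+1}^-\sqsubseteq g_i$ for all $i$ is accepting.*

*Proof.* We use signatures in the style of Streett and Emerson [20]. For an odd priority $\pi$, write $h\to_\pi g$ if $g$ is a proper descendant of $h$, has priority $\pi$, and all histories strictly between them have priority at least $\pi$. An infinite $\to_\pi$-chain would give a path that is not accepting. So we can define ordinals
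$$\mu_\pi(h)=\sup\{\mu_\pi(g)+1: h\to_\pi g\}.$$
If $g$ has priority at least $\pi$, then $\mu_\pi(g)\le\mu_\pi(g^-)$. The inequality is strict if the priority is exactly $\pi$.

Let $\sqsubseteq$ compare the tuples $(\mu_1,\mu_3,\dots)$ lexicographically. Suppose that the least priority occurring infinitely often in $(g_i)$ is an odd number $\pi$, and let $\mu$ be the tuple truncated after $\mu_\pi$. For all large $i$,
$$\mu(g_{i+1})\le\mu(g_{i+1}^-)\le\mu(g_i),$$
and the first inequality is strict infinitely often. This contradicts well-foundedness. ∎

### Colours and addresses

The *label* $\lambda(h)$ consists of the tag of $h$, its valuation on the propositions of the plant and of $\varphi$, and the set of state subformulas of $\varphi$ true at $h$. We read a path formula on a sequence of labels by treating its maximal state subformulas as atoms. A sequence of labels is *sound* if, whenever a label contains $A\psi$, the suffix starting there satisfies $\psi$.

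The usual translation of LTL gives a Büchi automaton with $2^{O(n)}$ states for the unsound sequences. Hence a deterministic parity automaton $\mathcal D_0$ with $\exp_2(O(n))$ states recognizes the sound ones. Let $q_0(h)$ be its state after reading the labels from the root to $h$ inclusive. The *$0$-colour* of $h$ is $c_0(h)=(\lambda(h),q_0(h))$.

By induction on $j$ we define:

- a colouring $c_j$ with values in a finite set $C_j$, these sets being pairwise disjoint;
- sets $X_a^j(h)$ of nonempty words, called *addresses*, which are determined by $c_j(h)$;
- for each non-root $h$, maps $p^h:X_a^j(h)\to X^j_a(h^-)$, extended by $p^h(\varepsilon)=\varepsilon$.

The last entry of a colour is always a state of a parity automaton, and the colour has the priority of that state. We maintain the invariant

$(P_j)$ *the $j$-colours along every path of $\mathcal S$ are accepting.*

We put $X_a^0(h)=\emptyset$. The invariant $(P_0)$ holds because the labels along a path of $\mathcal S$ are sound.

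Suppose that stage $j$ is complete. Lemma 1 gives a preorder $\sqsubseteq_j$. For a class $Z=[h]_a$ and a colour $\sigma\in c_j(Z)$, fix a $\sqsubseteq_j$-greatest element $\rho(Z,\sigma)$ among the members of $Z$ of colour $\sigma$. It exists because levels are finite. Define
$$X_a^{j+1}(h)=\Big\{a\sigma x\ :\ \sigma\in c_j([h]_a),\ \ x\in\{\varepsilon\}\cup\bigcup_{b\neq a}X_b^j\big(\rho([h]_a,\sigma)\big)\Big\},$$
$$p^h(a\sigma x)=a\,c_j(g^-)\,p^g(x),\qquad\text{where } g=\rho([h]_a,\sigma).$$
Both depend only on $[h]_a$. The word $p^h(a\sigma x)$ does lie in $X_a^{j+1}(h^-)$. Indeed $g^-\sim_a h^-$, and $g^-$ has the same sets $X_b^j$ as the representative of its colour in $[h^-]_a$.

Every colour will contain a $0$-colour. The *base* of an address is the $0$-colour contained in its last colour, and an address has the priority of its base.

Let $U_{j+1}$ be the set of all words $a_1\sigma_1\dots a_d\sigma_d$ with $1\le d\le j+1$ and $\sigma_i\in C_{j+1-i}$. It contains $X^{j+1}(h)=\bigcup_aX_a^{j+1}(h)$. Consider infinite words $(\gamma_1,f_1)(\gamma_2,f_2)\dots$, where $\gamma_i\in C_0$ and $f_i$ is a partial map on $U_{j+1}$. A *trace* of such a word is a sequence $x_0,x_1,\dots$ with $f_{i+1}(x_{i+1})=x_i$ for all $i$.

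Let $\mathcal D_{j+1}$ be a deterministic parity automaton that accepts a word iff $(\gamma_i)$ and all traces are accepting. We obtain it from a Büchi automaton with $O(|U_{j+1}||C_0|)$ states, which guesses an odd priority and an offending sequence. For a non-root $h$, put
$$\ell_{j+1}(h)=\big(c_0(h),\ p^h|_{X^{j+1}(h)}\big).$$
Let $q_{j+1}(h)$ be the initial state of $\mathcal D_{j+1}$ if $h$ is a root, and otherwise the successor of $q_{j+1}(h^-)$ on the letter $\ell_{j+1}(h)$. Finally, set
$$c_{j+1}(h)=\big(c_0(h),\ X^{j+1}(h),\ q_{j+1}(h)\big).$$

The next lemma completes the induction.

**Lemma 2.** *Suppose that $h_{i+1}^-\sim_a h_i$, that $x_i\in X_a^{j+1}(h_i)$, and that $p^{h_{i+1}}(x_{i+1})=x_i$, for all $i\ge0$. Then $(x_i)$ is accepting. Moreover $(P_{j+1})$ holds.*

*Proof.* By prepending the ancestors of $h_0$ and the successive images of $x_0$, we may assume that $h_0$ is a root. Write $x_i=a\sigma_iz_i$ and $g_i=\rho([h_i]_a,\sigma_i)$.

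By the definition of $p$, the history $g_{i+1}^-$ has colour $\sigma_i$, and $p^{g_{i+1}}(z_{i+1})=z_i$. Also $g_{i+1}^-\sim_a h_{i+1}^-\sim_a h_i$. The choice of $\rho$ therefore gives $g_{i+1}^-\sqsubseteq_j g_i$. By Lemma 1, $(\sigma_i)$ is accepting. If $j=0$, this is the first claim.

Let $j>0$. We have $q_j(g_{i+1}^-)=q_j(g_i)$, and $g_0$ is a root. So the states $q_j(g_i)$ form the run of $\mathcal D_j$ on $\ell_j(g_1)\ell_j(g_2)\dots$, and this word is accepted. If all $z_i$ are empty, the base of $x_i$ is $c_0(g_i)$. Otherwise $(z_i)$ is a trace of the word, and $x_i$ has the same base as $z_i$. In both cases $(x_i)$ is accepting.

For $(P_{j+1})$, take a path $(h_i)$ from a root. Its $0$-colours are accepting by $(P_0)$. In any trace of $\ell_{j+1}(h_1)\ell_{j+1}(h_2)\dots$, all addresses begin with the same agent, so the first claim applies. Hence $\mathcal D_{j+1}$ accepts this word. ∎

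For fixed $j$, the size of $U_{j+1}$ is polynomial in $|C_j|$, and that of $C_{j+1}$ is exponential in a polynomial of $|C_j|$. Therefore
$$|C_j|\le\exp_{j+2}(O(n)),\qquad |U_j|\le\exp_{j+1}(O(n)).\tag{1}$$

### Scenes

A *budget* is a map $\beta:Ag\to\{0,\dots,k\}$ whose values differ by at most one. The *scene* of a history $h$ with budget $\beta$ is the set
$$G(h,\beta)=\{\varepsilon\}\cup\bigcup_aX_a^{\beta(a)}(h).$$
We say that an address *ends with $a$* if its last pair has the form $a\sigma$. The $a$-classes of the scene are the sets consisting of a node $u$ that does not end with $a$, together with all nodes of the form $ua\sigma$.

Each node $x$ has a *referent* $\hat x$ in $\mathcal S$ and a budget $\beta_x$. We put $\hat\varepsilon=h$ and $\beta_\varepsilon=\beta$. For $x=ua\sigma$ with $\sigma\in C_j$, we put
$$\hat x=\rho([\hat u]_a,\sigma),\qquad\beta_x(a)=j+1,\qquad\beta_x(b)=j\quad(b\neq a).$$
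A node carries the $0$-colour of its referent, which is its base if the node is not $\varepsilon$.

By induction on $u$, if $u$ does not end with $a$, then the nodes beginning with $ua$ are exactly those of $u\cdot X_a^{\beta_u(a)}(\hat u)$. This gives the following three facts.

**(S1)** We have $\beta_{ua\sigma}(a)=\beta_u(a)$ and $\beta_{ua\sigma}\le\beta_u\le\beta$ pointwise.

**(S2)** The referents of an $a$-class of the scene lie in one $a$-class $Z$ of $\mathcal S$. If their common $a$-budget is positive, every $0$-colour of $Z$ occurs in the class. If it is zero, the class is a singleton.

**(S3)** For each node $y$ there is a map $\iota_y:G(\hat y,\beta_y)\to G(h,\beta)$ that preserves relations, $0$-colours and budgets. It is the identity for $y=\varepsilon$. For $y=ua\sigma$ it is given by
$$\iota_y(x)=\begin{cases}ux&\text{if $x$ begins with $a$,}\\ yx&\text{otherwise.}\end{cases}$$

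To see that $\iota_y$ preserves relations, it suffices to consider pairs $(x,xb\tau)$. Both words receive the same prefix, except when $x=\varepsilon$ and $b=a$. In that case their images $ua\sigma$ and $ua\tau$ are $a$-related.

Unfolding the definition of $p^h$ shows that it replaces each colour in an address by the colour, of the same stage, of the parent of the corresponding referent. Hence:

**(S4)** The map $p^h:G(h,\beta)\to G(h^-,\beta)$ preserves relations, budgets and the sequence of agents in an address. The node $p^h(x)$ carries the $0$-colour of the parent of $\hat x$.

### The small system

We build a tree $T$ whose vertices carry scenes. Its root carries $G(r,\beta)$, with $\beta$ constantly $k$. A vertex $t$ carrying $G(h,\beta)$ has one child $t'$ for each pair $(y,g)$, where $y\in G(h,\beta)$ and $g$ is a child of $\hat y$ in $\mathcal S$. This child carries $G(g,\beta_y)$.

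The histories of the system $\mathcal S'$ are the pairs $(t,x)$ with $x$ in the scene of $t$. Relations are those inside each scene, and tags and valuations are those of the referents. With the notation above,
$$(t',x)^-=\big(t,\iota_y(p^g(x))\big).$$
By (S3) and (S4), this parent map preserves relations and budgets. Levels are finite, and $(t,y)$ has the child $(t',\varepsilon)$. So $\mathcal S'$ is a system.

Every root of $\mathcal S'$ carries the $0$-colour of a root of $\mathcal S$. Every parent–child pair of $\mathcal S'$ carries the $0$-colours of such a pair in $\mathcal S$, and likewise for $a$-related pairs. In particular the local conditions hold, with the node $\varepsilon$ of the root scene as designated root.

**Lemma 3.** *Every path of $\mathcal S$ from $\hat y$ has the same labels as some path of $\mathcal S'$ from $(t,y)$. The labels along every path of $\mathcal S'$ are sound.*

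*Proof.* Given a path $\hat y,g_1,g_2,\dots$, choose the pairs $(y,g_1),(\varepsilon,g_2),\dots$ and follow the nodes $\varepsilon$. This proves the first claim.

For the second, it suffices to treat a path $(t_i,x_i)$ from a root. By the preceding remarks, the states in its $0$-colours form the run of $\mathcal D_0$ on its labels. We show that this run is accepting.

Let $t_i$ carry $G(h_i,\beta_i)$, and let $t_{i+1}$ come from the pair $(y_i,h_{i+1})$. By (S1) the budgets $\beta_i$ never increase. After discarding a prefix, they all equal some $\beta$.

An address $a\sigma b\tau\cdots$ with two or more pairs has $a$-budget below $\beta(a)$. So each $y_i$ is $\varepsilon$ or a single pair $a\sigma$. The latter requires $\beta(b)=\beta(a)-1$ for all $b\neq a$, which holds for at most one agent $a$.

Suppose first that $y_i=\varepsilon$ for all large $i$. From then on, $(h_i)$ is a path of $\mathcal S$ and $x_i=p^{h_{i+1}}(x_{i+1})$. We conclude by $(P_0)$ if these $x_i$ are empty, and by Lemma 2 otherwise.

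Suppose now that $y_i$ has the form $a\sigma$ infinitely often. For such $i$, every value of $\iota_{y_i}$ begins with $a$, and so does $x_i$. For every $i$, the map $\iota_{y_i}$ fixes the addresses beginning with $a$, and $p^{h_{i+1}}$ preserves the first agent. Going backwards, all $x_i$ begin with $a$, and $x_i=p^{h_{i+1}}(x_{i+1})$. Since $h_{i+1}^-=\hat y_i\sim_a h_i$, Lemma 2 applies. ∎

*Proof of Proposition 1.* We first enlarge $\mathcal S'$ to obtain (I2). Let $W_0$ be the set of tags of roots of $\mathcal S$. By (I2) for $\mathcal S$, it is closed under the relations of $\mathcal M$. For each $v\in W_0$, add a copy of one path of $\mathcal S$ starting at a root tagged $v$, and call its first history $r_v$. At positive levels the new histories form singleton classes.

At level $0$, let $r_v\sim_a r_{v'}$ iff $v\sim_a v'$. In addition, each old root with tag $v$ and $a$-budget $0$ joins the $a$-class of $r_v$. Relations between old histories have grown only at level $0$, so we still have a system, and the local conditions still hold. Condition (I2) holds for the new classes by construction, and for the others by (S2). By (1), components have size at most $\exp_{k+1}(O(n))$.

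We now prove, by induction on a state subformula $\chi$ of $\varphi$:

> If $d_b(\chi)\le\beta_x(b)$ for all $b$, then $\chi$ holds at $(t,x)$ iff it holds at $\hat x$ in $\mathcal S$.

Atoms and Boolean connectives are immediate.

Let $\chi=A\psi$. Descendants of $(t,x)$ have budget $\beta_x$. By induction, $\psi$ holds on a path from $(t,x)$ iff it holds on the labels of that path. The two claims of Lemma 3 then give the two directions.

Let $\chi=K_a\theta$, so that $\beta_x(a)\ge1$. The $a$-class of $(t,x)$ was therefore not enlarged. Each node $z$ in it satisfies $\beta_z(a)=\beta_x(a)\ge d_a(\theta)$. For $b\neq a$ it satisfies $\beta_z(b)\ge\beta_x(a)-1\ge d_b(\theta)$. So the induction hypothesis applies to $\theta$ throughout the class. By (S2), the class shows exactly the labels of $[\hat x]_a$, which proves the claim.

At the designated root the budget is constantly $k$ and the referent is $r$. Hence $\varphi$ holds there. ∎

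## 5 Event model synthesis

**Definition 5 (Event model synthesis problem).** Given a plant and a $\mathrm{CTL}^*\mathrm K$ formula $\varphi$, possibly with additional propositions, decide whether there are a pointed epistemic model $(\mathcal M',w')$ and a propositional event model $\mathcal E'$ such that $\mathcal M'\mathcal E'^*$, with root $w'$, is an implementation satisfying $\varphi$. If so, construct them.

Earlier temporal synthesis results fix the observations. In that setting, synthesis with knowledge evaluated in the synthesized system is decidable for one agent [17], while its distributed version is undecidable [18]. Satisfiability with synchronous perfect recall is also undecidable when each agent observes a prescribed set of propositions [7].

The closest positive result is due to Halpern and Vardi [14] (see also [13, Table 1]). They show that logics of knowledge and time with synchronous perfect recall are decidable in the absence of common knowledge, with a tower of exponentials that grows with the alternation depth. Their models are arbitrary sets of runs, which need be neither finitely branching nor closed under limits. This gives a different logic. For example, consider
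$$K_a\big(AFq\wedge AG(q\to Xq)\big)\wedge AG\,\hat K_a\neg q .$$
It holds if there is, for each $i$, a separate run on which $q$ becomes true at time $i$, and $a$ sees only the clock. It holds in no system in our sense, hence in none generated by an event model. Indeed, König's lemma would give a level at which all descendants of $[r]_a$ satisfy $q$.

**Theorem 1.** *For a plant and a $\mathrm{CTL}^*\mathrm K$ formula $\varphi$, the following are equivalent:*

1. *some implementation satisfies $\varphi$;*
2. *some implementation of the form $\mathcal M'\mathcal E'^*$ satisfies $\varphi$;*
3. *some implementation of the form $\mathcal M'\mathcal E'^*$, with $\mathcal E'$ propositional, satisfies $\varphi$.*

*The event model synthesis problem is decidable. For formulas of alternation depth at most $k$ it is in $(k+2)$-EXPTIME, and a solution can be built within the same time.*

The proof uses alternating parity automata on Kripke structures. These can test propositions, stay at the current vertex, or move to some or all successors. We need two standard facts.

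- A CTL\* formula of size $n$ translates, by induction on its state subformulas, into such an automaton of size $2^{O(n)}$ [15].
- For an automaton of size $s$, one can decide in time $2^{s^{O(1)}}$ whether it accepts some structure, and if so construct a finite one [9, 22].

*Proof.* Clearly (3) implies (2), and (2) implies (1). Let $N=\exp_{k+1}(cn)$ be the bound of Proposition 1.

A *slide* is an epistemic model on a nonempty subset of $\{1,\dots,N\}$, over the propositions of the plant and of $\varphi$. It comes with a tag for each world, such that $a$-related worlds have $a$-related tags, and with a map $f$ from its worlds to $\{1,\dots,N\}$. A *slide graph* is a rooted, finitely branching graph with a slide $(G_s,f_s)$ at each vertex $s$, such that:

- (a) for each edge $s\to t$, the map $f_t$ sends $G_t$ into $G_s$ and preserves relations, and each $i\in G_t$ satisfies the local condition for a child of $f_t(i)$;
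- (b) each world of $G_s$ is in the image of $f_t$ for some successor $t$ of $s$;
- (c) the root slide satisfies (I2) and the local condition for roots, with world $1$ designated.

The *unfolding* of a slide graph has as histories the pairs $(s_0\dots s_d,i)$, where $s_0\dots s_d$ is a path from the root and $i\in G_{s_d}$. Parents are given by the maps $f$. Two histories are $a$-related when they share the path and their worlds are $a$-related. The unfolding is an implementation.

Conversely, take an implementation whose components have size at most $N$. Keep only the descendants of the component of $r$, which changes no truth value. The parents of the members of a component lie in a single component. So the components form a tree, which is a slide graph with this implementation as its unfolding. By Proposition 1, statement (1) thus holds iff some slide graph has an unfolding that satisfies $\varphi$.

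*The automaton.* Encode slides with $(Nn)^{O(1)}$ propositions. Being a slide, and condition (c), are Boolean conditions of size $(Nn)^{O(1)}$. Conditions (a) and (b) are checked by sending to successors either a pair of indices, or an index and a valuation.

To check $\varphi$ on the unfolding, use the translation of CTL\* with one extra case: the automaton for $K_a\chi$ starts the automaton for $\chi$ at all $a$-related histories. This is a jumping automaton, as in the work on uniform strategies used in [2]. We simulate it on the slide graph by storing the current world $i$ in the state. A jump only changes $i$ within the current slide. A move to some (or every) child becomes a move to some (or every) successor $t$, followed by the choice of some (or every) $i'$ with $f_t(i')=i$.

The resulting automaton has size $N^{O(1)}2^{O(n)}$. In time $\exp_{k+2}(O(n))$ we can therefore decide (1) and, if it holds, obtain a *finite* slide graph whose unfolding satisfies $\varphi$.

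*The event model.* This last step is a finite-state version of the representation of temporal models by DEL protocols [3]. The root $s_0$ has no incoming edge, because its tags are worlds. Take fresh propositions $at_{s,i}$. Let $\mathcal M'$ be $G_{s_0}$, with $at_{s_0,i}$ the only fresh proposition true at $i$, and let $w'=1$.

The events of $\mathcal E'$ are the pairs $(t,i)$ with $t\ne s_0$ and $i\in G_t$. We let $(t,i)\sim_a(t',i')$ iff $t=t'$ and $i\sim_a i'$ in $G_t$, and we set
$$\mathrm{pre}(t,i)=\bigvee_{s\to t}at_{s,f_t(i)} .$$
The postconditions are constants. They install the valuation of $i$ in $G_t$ and make $at_{t,i}$ the only true fresh proposition.

A history of $\mathcal M'\mathcal E'^*$ is then determined by a path from $s_0$ and a world of its last slide. Since the maps $f_t$ preserve relations, two histories over the same path are related at every position iff they are related at the last one. So $\mathcal M'\mathcal E'^*$ is isomorphic to the unfolding, up to the fresh propositions, and (3) holds. ∎

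The time bound is optimal.

**Theorem 2.** *Let $k\ge0$, and assume $|Ag|\ge2$ or $k\le1$. Event model synthesis is $(k+2)$-EXPTIME-hard, even for the trivial plant and formulas with at most $k$ nested knowledge operators.*

The proof combines the side branches of Vardi and Stockmeyer [21] with yardsticks in the style of Halpern and Vardi [14]. We use finite-valued variables, encoded by propositions so that every valuation gives each variable exactly one value.

Let $\mathsf x$ range over an alphabet $\Sigma$ and $\mathsf y$ over $\Sigma\cup\{\bot\}$. An *$L$-delay tree* is a finitely branching tree without leaves in which $\mathsf y=\bot$ at depths below $L$, and elsewhere $\mathsf y$ is the value of $\mathsf x$ at the $L$-th ancestor. For a proposition $on$, the *$on$-tree* of a root is the set of its descendants, itself included, that satisfy $on$. For $\ell\ge1$, put $L_0=2^\ell$ and $L_{j+1}=L_j2^{L_j}$.

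**Lemma 4.** *Fix $j$, with $j\le1$ if there is only one agent. In time polynomial in $\ell+|\Sigma|$ one can build a formula $D_j(on,\mathsf x,\mathsf y)$, with at most $j$ nested knowledge operators, such that the $on$-trees of roots satisfying $D_j$ are exactly the $L_j$-delay trees.*

*Proof.* Every $D_j$ has the conjunct
$$on\wedge AG(on\to EX\,on)\wedge AG(\neg on\to X\neg on),$$
so the $on$-tree is a tree without leaves.

*Base case.* Use a counter $\mathsf c$ with bits $\mathsf c_1,\dots,\mathsf c_\ell$. An LTL condition on the paths satisfying $G\,on$ says that $\mathsf c$ is the depth modulo $2^\ell$, and that $\mathsf y=\bot$ exactly before $\mathsf c$ first returns to $0$. Add
$$AG\Big(on\to E\big(X\neg on\wedge\textstyle\bigwedge_z(Gz\vee G\neg z)\big)\Big),$$
where $z$ ranges over the propositions encoding $\mathsf c$ and $\mathsf y$. Thus each node of the $on$-tree has a side path on which these values are frozen. With $\mathit{match}=on\wedge\bigwedge_i(\mathsf c_i\leftrightarrow FG\,\mathsf c_i)$, add also
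$$AG\bigwedge_{s\in\Sigma}\Big(\big(\mathit{match}\wedge \mathsf x=s\wedge X(\neg \mathit{match}\ U\ (\mathit{match}\wedge X\neg on))\big)\to FG\,\mathsf y=s\Big).$$
Follow a path from the root to a node $v$, and then the side path of $v$. The premise holds only at the $L_0$-th ancestor of $v$, and it does hold there with $s$ the value of $\mathsf x$. So the $on$-tree is an $L_0$-delay tree. Conversely, given such a tree, attach one frozen ray to each node and make all classes singletons. This satisfies $D_0$.

*Inductive step.* Choose agents $a_1,a_2,\dots$ with consecutive ones distinct. Put $a=a_{j+1}$ and $L=L_j$. Take a copy $D_j(on',\mathsf x',\mathsf y')$ on fresh propositions, for the alphabet $\{0,1\}^2$. Write $\mathsf x'=(\mathit{mark},\mathit{bit})$ and $\mathsf y'=(\mathit{mark}^\circ,\mathit{bit}^\circ)$, reading $\bot$ as $(0,0)$. Let $\mathit{Timer}$ be an LTL formula, with further fresh variables, saying that:

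- $\mathit{start}$ holds at most once, and always $\mathit{mark}\leftrightarrow(\mathit{start}\vee \mathit{mark}^\circ)$;
- $\mathit{cin}$ holds iff $\mathit{mark}$ holds or $\mathit{cout}$ held at the previous position;
- always $\mathit{bit}=\mathit{bit}^\circ\oplus \mathit{cin}$ and $\mathit{cout}=\mathit{bit}^\circ\wedge \mathit{cin}$;
- $\mathit{fire}$ holds exactly at the first marked position whose predecessor satisfies $\mathit{cout}$;
- from the $\mathit{start}$ position on, $\mathit{mem}$ keeps the value that $\mathsf x$ had there;
- $\mathit{early}$ holds iff $\mathit{start}$ held at position $0$ and $\mathit{fire}$ has not held up to and including the present position.

Consider a path of an $L$-delay tree for $(\mathsf x',\mathsf y')$ that satisfies $\mathit{Timer}$. Before $\mathit{start}$, all marks, bits and carries are $0$. From $\mathit{start}$ on, the marks cut the path into blocks of length $L$. These spell $1,2,3,\dots$ modulo $2^L$, least significant bit first. Hence $\mathit{fire}$ holds exactly $L2^L=L_{j+1}$ steps after $\mathit{start}$.

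The remaining conjuncts of $D_{j+1}$ are, with $s$ ranging over $\Sigma$:
$$K_a\Big(AG(\neg on'\to X\neg on')\wedge\big(on'\to (D_j(on',\mathsf x',\mathsf y')\wedge A(G\,on'\to \mathit{Timer}))\big)\Big),$$
$$AG\big((on\wedge\mathsf x=s)\to K_a\,\mathsf x=s\big),$$
$$AG\big((on\wedge\mathsf y=s)\to\hat K_a(on'\wedge \mathit{fire}\wedge \mathit{mem}=s)\big),$$
$$AG\big((on\wedge\mathsf y=\bot)\to\hat K_a(on'\wedge \mathit{early})\big).$$

Suppose a root satisfies $D_{j+1}$. Let $v$ be in its $on$-tree, and let $g\sim_a v$ be the witness given by one of the last two conjuncts. The ancestors of $g$ are $a$-related to those of $v$. By the first conjunct, $g$ lies on a path of an $L$-delay tree satisfying $\mathit{Timer}$. By the second, $\mathsf x$ takes the same values on the ancestors of $g$ and of $v$. If $\mathsf y=s$ at $v$, then $v$ has depth at least $L_{j+1}$, and $\mathsf x=s$ at its $L_{j+1}$-th ancestor. If $\mathsf y=\bot$, then $v$ has depth below $L_{j+1}$. So the $on$-tree is an $L_{j+1}$-delay tree.

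Conversely, let $T$ be an $L_{j+1}$-delay tree, and write $|v|$ for the depth of $v$. Form the pairs $(v,i)$ with $v\in T$ and $i\in\{0,\dots,|v|,\infty\}$. The parent of $(v,i)$ is $(v^-,i)$ if $i<|v|$, and $(v^-,\infty)$ otherwise. This gives two finitely branching trees without leaves.

At $(v,i)$, copy $\mathsf x$ from $v$, and let $\mathit{start}$ hold iff $i=|v|$. By induction on depth, let $\mathsf y'$ be $\mathsf x'$ delayed by $L$ and set the other variables as $\mathit{Timer}$ requires. The induction hypothesis extends each of the two trees to a system satisfying $D_j$. Take the disjoint union of these systems and of $T$, whose classes are singletons. Let $on$ hold exactly on $T$, and let the propositions $on$ of earlier stages be false on $T$. Then merge each $v$ and all pairs $(v,i)$ into one $a$-class.

The merged classes were singletons. Indeed, at stage $j$ the construction enlarges only the $a_j$-classes of the $on$-tree, and none if $j=0$. Moreover, a knowledge operator introduced at stage $j'\le j$ is only evaluated on the trees of stage $j'$, for the agent $a_{j'}$. Those classes are unchanged, so $D_j$ stays true.

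The result is a system. The required witness for $v$ is $(v,|v|-L_{j+1})$ if $|v|\ge L_{j+1}$, and $(v,0)$ otherwise. So $D_{j+1}$ holds at the root of $T$. ∎

*Proof of Theorem 2.* The class $(k+2)$-EXPTIME equals alternating space $\exp_{k+1}(n^{O(1)})$ [6]. Given such a machine and an input, choose $\ell$ polynomial in the input length so that $L_k\ge\exp_{k+1}(\ell)$ exceeds the space used.

By the standard simulation of a tape by a queue, we obtain an alternating machine of polynomial size that works on a circular tape of $L_k$ cells, all initially $\bot$. It writes the input during its first turn. In state $q$, reading $s$, it writes a letter $\mathrm{wr}(q,s)\in\Sigma$, moves one cell forward, and enters a state from a nonempty set $\delta(q,s)$. It accepts if the existential player can force a visit to the state $\mathit{acc}$.

Let $\varphi$ be the conjunction of $D_k(on,\mathsf x,\mathsf y)$, of $\mathit{st}=q_{\rm init}$, of $A(G\,on\to F\,\mathit{st}=\mathit{acc})$, and of all formulas
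$$AG\Big((on\wedge \mathit{st}=q\wedge\mathsf y=s)\to\big(\mathsf x=\mathrm{wr}(q,s)\wedge\mathop{\bigodot}_{q'\in\delta(q,s)}EX(on\wedge \mathit{st}=q')\big)\Big).$$
Here $\bigodot$ is a disjunction for existential $q$ and a conjunction for universal $q$.

In a system satisfying $\varphi$, Lemma 4 ensures that $\mathsf y$ is always the letter under the head. Following the $EX$-witnesses is then a winning strategy. Conversely, the tree of infinite plays of a winning strategy is an $L_k$-delay tree, and Lemma 4 extends it to a system satisfying $\varphi$. By Theorem 1, the machine accepts iff $\varphi$ has a solution over the trivial plant. ∎

**Corollary 1.** *The same $\mathrm{CTL}^*\mathrm K$ formulas are satisfiable at a root of a system, of a system $\mathcal{ME}^*$, and of a system $\mathcal{ME}^*$ with $\mathcal E$ propositional. With at least two agents, satisfiability at alternation depth at most $k$ is $(k+2)$-EXPTIME-complete. With one agent, satisfiability for the whole logic is 3-EXPTIME-complete.*

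*Proof.* Apply Theorems 1 and 2 to the trivial plant. ∎

Definition 4 lets the designer duplicate initial worlds. This freedom cannot be removed.

**Theorem 3.** *Assume $|Ag|\ge2$. If $\mathcal M'$ is required to have a single world, event model synthesis is undecidable, even for the trivial plant and alternation depth one. Moreover, some formula holds at the root of a one-root system, but at the root of no one-root system generated by a propositional event model.*

*Proof.* With one root, $AG$ reaches every history. It can therefore play the part that common knowledge plays in the undecidability proofs of [14].

Take a finite set of Wang tiles and two agents $a\neq b$. Use a variable $\mathit{tile}$ and a proposition $\mathit{even}$. Let $\varphi=AX\,AG\,\theta$, where $\theta$ says that:

- every child has the same value of $\mathit{even}$, and a tile that fits above the current one;
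- if $\mathit{even}$ holds, some $a$-related history is odd, and all such histories have tiles that fit to the right of the current one;
- if $\mathit{even}$ fails, the same holds for the $b$-related even histories.

In a one-root model of $\varphi$, each level $d\ge1$ contains an infinite walk that alternates these two kinds of steps. The ancestors of its members tile $\mathbb N\times\{1,\dots,d\}$. By compactness, the tiles tile the plane.

Conversely, fix a tiling of the plane. Let a history of level $d\ge1$ be a pattern that occurs on three adjacent columns and rows $1,\dots,d$, together with the parity of the middle column. Its tile is the top of the middle column. Its parent is obtained by deleting the top row, or is the root if $d=1$. Agent $a$ observes the contents of the (even, odd) pair of adjacent columns that contains the middle one. Agent $b$ observes the contents of the (odd, even) pair. This is a one-root system satisfying $\varphi$.

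If the tiling is periodic, with horizontal period $2P$ and vertical period $Q$, a propositional event model suffices. Its events are the cells $(i,j)\in\mathbb Z_{2P}\times\mathbb Z_Q$. Each event installs its tile and parity, and records its own name in fresh propositions. The event $(i,j)$ is enabled after $(i,j-1)$, and also initially if $j=0$. Agent $a$ confuses $(2i,j)$ with $(2i+1,j)$, and agent $b$ confuses $(2i+1,j)$ with $(2i+2,j)$.

Tile sets with a periodic tiling are recursively inseparable from tile sets with no tiling [10]. This proves undecidability.

Finally, the formulas with a one-world propositional solution are recursively enumerable. Indeed, each candidate is the unfolding of a finite-state system with synchronous perfect recall, for which blocking and model checking are decidable [5]. The tile sets that tile the plane are not recursively enumerable, since their complement is and the problem is undecidable [11]. So some $\varphi$ as above has a one-root model but no one-world propositional solution. ∎

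## 6 Discussion

The regular structures of [2] suffice for every $\mathrm{CTL}^*\mathrm K$ goal that a system in the sense of Definition 3 can meet. Three features of the problem enter the proof. Levels are finite, so each colour has a worst representative in each class. Observations can be refined, so the other histories can be dropped from that class. Initial worlds can be duplicated, so the construction can stop at the alternation depth of the goal. The example before Theorem 1 shows that the first feature is needed, and Theorem 3 shows the same for the third.

The goal is required only at the designated root. Any finite degree of mutual knowledge of it can be written into the formula, but we do not obtain common knowledge of it. We have also left aside relations that are not equivalences. Finally, our lower bound uses path formulas outside CTL, so the exact complexity for CTL with knowledge is not settled here.
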